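# Minimax Optimality of Stochastic Proximal Point Methods: One Stepsize for Every Smoothness Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each generalization of Lipschitz smoothness, most recently $\phi$-smoothness, has come with its own convergence analysis. We ask whether any such assumption on the individual convex losses lets some learning rule outperform the stochastic proximal point method (SPPM). The answer is no. Suppose that we have $n$ samples, that a minimizer lies within distance $R$, and that the gradient variance there is at most $\sigma^2$. Run SPPM with stepsize $R/(\sigma\sqrt n)$, projected onto a convex set computed from half of the samples. Up to a universal constant, its error is at most the dimension-free minimax error plus the classical term $\sigma R/\sqrt n$. This holds simultaneously for all assumptions that are preserved when losses are moved rigidly or discarded. The proof turns proximal steps into an instance that is hard for every learner. We deduce minimax rates for $\phi$-smooth losses, with and without interpolation, and an exact criterion for learnability.

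## 1 Introduction

We study the **stochastic optimization** problem

$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)]\big\},\tag{1}$$

where the losses $f_\xi$ are convex and $\mathcal D$ is known only through $n$ independent samples.

Many losses have no Lipschitz gradient, which has led to a series of **generalized smoothness** conditions. These include $(L_0,L_1)$-smoothness (Zhang et al., 2020), $\alpha$-symmetric smoothness (Chen et al., 2023), and the $\phi$-smoothness of Tovmasyan et al. (2025), which contains the other two. The last paper shows that the **stochastic proximal point method (SPPM)** has an $O(1/n)$ rate for every $\phi$, provided that all losses share a minimizer.

That result has an unusual feature: the guarantee depends on $\phi$, but the method never uses it. One might expect a method designed for a particular $\phi$ to do better.

> *Is there a $\phi$, or any other smoothness assumption on the individual losses, under which some learning rule beats SPPM?*

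We allow the competing rule to know the assumption, to see each sampled loss in full, and to use unlimited computation. We do not assume interpolation.

We make three **contributions**.

- **One lower bound for all assumptions.** We introduce loss-wise assumptions, which include all the conditions above. One lemma gives an information-theoretic lower bound for each of them (Section 4).

- **Optimality of SPPM.** With a stepsize and a projection that do not depend on the assumption, SPPM attains the minimax error up to a universal constant and the classical noise term. Without projection, the same holds up to an arbitrarily small enlargement of the radius. The prox may be computed inexactly (Section 5).

- **Minimax rates under $\phi$-smoothness.** We express the rate through one modulus and evaluate it for the standard classes. Under $(L_0,L_1)$-smoothness, exponential dependence on $L_1R$ is unavoidable. Without interpolation, learning is possible exactly when the modulus is subquadratic in the gradient norm (Section 6).

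## 2 Preliminaries

We place the starting point at the origin. The notation $\lesssim$ and $\asymp$ hides universal constants. All maps and selections are taken to be measurable.

**Assumption 2.1 (Convexity and differentiability).** Almost every $f_\xi:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $f_\xi(x)$ is integrable for every $x$.

**Assumption 2.2 (Radius and variance at the optimum).** The function $f$ has a minimizer $x_*$ with $\|x_*\|\le R$ and $\mathbb E\|\nabla f_\xi(x_*)\|^2\le\sigma^2$.

Interpolation is the case $\sigma=0$. We write

$$a_\xi:=\nabla f_\xi(x_*),\qquad \varepsilon:=\frac{\sigma R}{\sqrt n},\qquad D_F(x,z):=F(x)-F(z)-\langle\nabla F(z),x-z\rangle,$$

and $D_\xi:=D_{f_\xi}$. Convexity justifies differentiating under the expectation. Hence $\mathbb E a_\xi=0$, and the *error* of a point $x$ is

$$f(x)-f(x_*)=\mathbb E D_\xi(x,x_*).$$

Our main theorem requires nothing else. The following conditions serve as applications.

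**Assumption 2.3 ($\phi$-smoothness).** For a finite function $\phi\ge0$ that is nondecreasing in each argument, almost every loss $F=f_\xi$ satisfies

$$\|\nabla F(x)-\nabla F(z)\|\le\phi\big(\|x-z\|,\|\nabla F(z)\|\big)\|x-z\|\qquad\forall x,z.$$

**Assumption 2.4 ($\alpha$-symmetric smoothness).** For some $\alpha\in(0,1]$, almost every loss $F=f_\xi$ satisfies

$$\|\nabla F(x)-\nabla F(z)\|\le\Big(L_0+L_1\sup_{u\in[x,z]}\|\nabla F(u)\|^\alpha\Big)\|x-z\|\qquad\forall x,z.$$

The case $\alpha=1$ is $(L_0,L_1)$-smoothness.

### 2.1 The Stochastic Proximal Point Method

We use the inexact method of Tovmasyan et al. (2025), followed by an optional projection.

> **Algorithm 1 (SPPM).** Parameters: a stepsize $\gamma>0$ and a closed convex set $X\ni0$. Set $x_0=0$ and $N=\lceil n/2\rceil$. For $k=0,1,\dots$:
>
> 1. Sample $\xi_k\sim\mathcal D$. Let $y_k$ denote the minimizer of $\Psi_k(v):=f_{\xi_k}(v)+\frac1{2\gamma}\|v-x_k\|^2$.
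> 2. Find $v_k$ with $\gamma^2\|\nabla\Psi_k(v_k)\|^2\le\frac12\|x_k-y_k\|^2$.
> 3. Set $x_{k+1}=\Pi_X\big(x_k-\gamma\nabla f_{\xi_k}(v_k)\big)$.
>
> Output $\bar x=\frac1N\sum_{k=0}^{N-1}x_k$.

Taking $v_k=y_k$ and $X=\mathbb R^d$ gives exact SPPM. The output uses $N-1$ samples, which leaves at least $N$ for choosing $X$. Under interpolation we also allow $\gamma=\infty$, meaning that $x_{k+1}$ is the projection of $x_k$ onto $\operatorname{argmin}f_{\xi_k}$.

## 3 Related work

SPPM has been analyzed by Bertsekas (2011) and Asi and Duchi (2019), and with a projection by Patrascu and Necoara (2018). We use its known description as SGD on Moreau envelopes (see Patrascu, 2019). Campolongo and Orabona (2020) and Schaipp et al. (2026) bound its error through the gap between a loss and its envelope. Our key lemma is a converse to such bounds: a closely related gap limits every learner.

The closest work is Tovmasyan et al. (2025). From it we take the one-step inequality (7), and the idea of applying smoothness between a point and its prox. The gradient correction in step 3 goes back to Solodov and Svaiter (1999).

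For $(L_0,L_1)$-smooth problems, Gorbunov et al. (2024) remove exponential factors from deterministic rates and treat finite sums with a common minimizer. Gaash et al. (2025) and Dvinskikh et al. (2026) impose generalized smoothness on $f$ and model noise through a gradient oracle. We constrain the individual losses and bound the noise at one point only. A subquadratic threshold appears in Li et al. (2023) for nonconvex gradient descent. Ours is statistical and concerns convex losses.

Minimax rates are known for specific classes, including $L$-smooth losses (Srebro et al., 2010; Woodworth and Srebro, 2021). Universal methods adapt across Lipschitz, Hölder and smooth classes (Nesterov, 2015; Levy et al., 2018), or to a general curvature bound in the deterministic case (Nesterov, 2025). The closest stochastic guarantee is Theorem 5.2 of Rodomanov et al. (2024). It uses the variance at the optimum, but assumes an approximate quadratic upper model. Srebro et al. (2011) prove universality of mirror descent across geometries, and Jiang and Pananjady (2026) study instance optimality for smooth, strongly convex problems. We know of no earlier optimality theorem for arbitrary smoothness classes.

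Three further ideas are borrowed. Our lower bound uses the hypercube method with unseen coordinates (Assouad, 1983; Ehrenfeucht et al., 1989). Competing with a learner that knows the instance up to symmetry follows Orlitsky and Suresh (2015). Using half of the sample to localize an optimizer appears in Lawrence et al. (2025).

## 4 Loss-Wise Assumptions: A Common Framework

A smoothness condition restricts the shape of each loss and leaves its position free. We use only this property.

**Definition 4.1 (Rearrangement).** A *rearrangement* of $\mathcal D$ is the law of a random loss

$$w\mapsto\chi\,f_\xi(Uw+c)\qquad\text{on }\mathbb R^{d'},\quad d'\ge d,$$

where $\xi\sim\mathcal D$, $\chi\in\{0,1\}$, $UU^\top=I_d$ and $c\in\mathbb R^d$. The triple $(\chi,U,c)$ may be coupled with $\xi$ arbitrarily. A family $\mathcal A$ of laws of convex differentiable losses, in all dimensions, is a *loss-wise assumption* if it contains all rearrangements of its members.

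Thus each loss is either discarded, or given dummy variables and moved rigidly. Since $U$ is nonexpansive and $U^\top$ preserves norms, Assumptions 2.3 and 2.4 are loss-wise. So are Lipschitz and Hölder conditions, and moment bounds on sample-dependent smoothness constants. Similarity and strong convexity of $f$ are not, because they relate different losses.

**Definition 4.2 (Minimax error).** Let $\mathcal A(R,\sigma)$ consist of the members of $\mathcal A$ that satisfy Assumptions 2.1 and 2.2. A *learner* is any randomized map from $n$ sampled losses to a point. We denote by $M_n(R,\sigma)\in[0,\infty]$ the infimum of all $\delta$ such that some learner has error at most $\delta$, with probability at least $9/10$, on every member of $\mathcal A(R,\sigma)$.

By Markov's inequality, the minimax expected error is at least $M_n/10$. The following lemma is the central step.

**Lemma 4.3.** *Let $\mathcal D$ be a law of convex differentiable losses, and let $\mathcal A$ contain its rearrangements. Let $K\ge1$. Suppose that a point $x$ and points $z_\xi$ satisfy*

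$$\|x-z_\xi\|\le\rho\ \text{ a.s.},\qquad\mathbb E\|x-z_\xi\|^2\le\frac{K\rho^2}{n},\qquad\mathbb E\|\nabla f_\xi(z_\xi)\|^2\le K\sigma^2.$$

*Then $\mathbb E D_\xi(x,z_\xi)\le64K\,M_n(\rho,\sigma)$.*

The proof moves the losses so that $x$ corresponds to the origin and all the $z_\xi$ correspond to one minimizer. It spreads the displacements over up to $2n$ coordinates with unknown signs. A sample of size $n$ misses each coordinate with probability at least one half.

## 5 Optimality Results under Loss-Wise Assumptions

Throughout this section, $\mathcal D$ satisfies Assumptions 2.1 and 2.2, and $\mathcal A$ is any family containing its rearrangements. For $\sigma>0$ we use

$$\gamma=\frac{\tau R}{\sigma\sqrt n},\quad 0<\tau\le1,\qquad\text{so that}\qquad\gamma\sigma^2=\tau\varepsilon,\qquad\frac{R^2}{\gamma n}=\frac\varepsilon\tau.\tag{2}$$

The link with Lemma 4.3 is the optimality condition of the prox. If $y_\xi(x):=\operatorname{prox}_{\gamma f_\xi}(x)$, then

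$$g_\xi(x):=\nabla f_\xi(y_\xi(x))=\frac{x-y_\xi(x)}\gamma.$$

For $\tau=1$, a proximal step of length $R/\sqrt n$ therefore ends at a point where the gradient has norm $\sigma$. These are the two scales that the lemma requires.

We measure progress by a shifted Moreau envelope:

$$h_\xi(x):=\min_y\Big\{f_\xi(y)+\frac{\|y-x\|^2}{2\gamma}\Big\}-f_\xi(x_*)-\langle a_\xi,x-x_*\rangle+\frac\gamma2\|a_\xi\|^2,\qquad h:=\mathbb E h_\xi.$$

SPPM makes $h$ small without any smoothness.

**Lemma 5.1.** *For every $u\in X$ with $\|u\|\le R$, Algorithm 1 satisfies $\mathbb E h(\bar x)\lesssim\varepsilon/\tau+h(u)$.*

In turn, any point where $h$ is small has nearly minimax error.

**Lemma 5.2.** *If $\rho\ge R$ and $\|x-x_*\|\le\rho$, then*

$$f(x)-f(x_*)\le\frac{320}{\tau^2}\Big(1+\frac{\tau h(x)}\varepsilon\Big)\big(\varepsilon+M_n(\rho,\sigma)\big).$$

It remains to control $\|\bar x-x_*\|$. Constant factors matter here, because $M_n$ can grow exponentially in the radius, or faster. To lose nothing, let $\hat f$ be the average of $N$ separate pilot losses, and define

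$$S:=\Big\{u:\|u\|\le R,\ \hat f(u)\le\min_{\|v\|\le R}\hat f(v)+30\varepsilon\Big\},$$

$$X_{\rm safe}:=\big\{x:\|x-u\|\le\|u\|\ \text{ for all }u\in S\big\}.$$

A point is safe if it is no farther than the origin from any plausible minimizer. The set $X_{\rm safe}$ is closed and convex, and it contains $0$. It need not contain $x_*$, but it contains a good substitute.

**Lemma 5.3.** *Let $\tau=1$. There is a deterministic point $p$ with $\|p\|\le R$ and $h(p)\le3600\,\varepsilon$ such that, with probability at least $0.96$,*

$$p\in X_{\rm safe}\subseteq\{x:\|x-x_*\|\le R\}.$$

These lemmas give the main result.

**Theorem 5.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal A$ contain the rearrangements of $\mathcal D$. In (a)–(c), let $\sigma>0$ and use the stepsize (2).*

*(a) If $X=X_{\rm safe}$ and $\tau=1$, then with probability at least $9/10$,*

$$f(\bar x)-f(x_*)\lesssim\frac{\sigma R}{\sqrt n}+M_n(R,\sigma).$$

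*(b) If $X=\mathbb R^d$ and $\tau=\theta/7$ with $\theta\in(0,1]$, then with probability at least $9/10$,*

$$f(\bar x)-f(x_*)\lesssim\frac1{\theta^2}\Big(\frac{\sigma R}{\sqrt n}+M_n\big((1+\theta)R,\sigma\big)\Big).$$

*(c) If $X=\{x:\|x\|\le R\}$ and $\tau=1$, then*

$$\mathbb E f(\bar x)-f(x_*)\lesssim\frac{\sigma R}{\sqrt n}+M_n(2R,\sigma).$$

*(d) If $\sigma=0$ and $\gamma=\infty$, then $\mathbb E f(\bar x)-f(x_*)\le192\,M_n(R,0)$.*

None of these methods depends on $\mathcal A$. In (a) and (d), the benchmark has the same sample size, radius and variance as the problem. We may even take $\mathcal A$ to be the set of rearrangements of $\mathcal D$ itself. SPPM then competes with a learner that is told the shapes of the losses and upper bounds on their frequencies.

The next section shows that the term $\sigma R/\sqrt n$ is absorbed by $M_n$ whenever the class contains a quadratic of curvature $\sigma/(R\sqrt n)$. It also shows that no learner can improve the factor $2$ in (c).

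## 6 Minimax Rates under $\phi$-Smoothness

Let $\mathcal F$ be a class of convex differentiable functions that contains zero and is closed under $F\mapsto F(U\cdot+c)$ whenever $UU^\top=I$. Let $\mathcal A$ consist of all laws supported on $\mathcal F$. Define

$$\omega(r,s):=\sup\big\{D_F(x,z):F\in\mathcal F,\ \|x-z\|\le r,\ \|\nabla F(z)\|\le s\big\},$$

$$H_n(R,\sigma):=\sup_{0<r\le R,\ s\ge0}\ \frac{\omega(r,s)}{\max\{1,\ nr^2/R^2,\ s^2/\sigma^2\}}.$$

For $\sigma=0$, only $s=0$ is allowed and the last entry of the maximum is omitted.

**Theorem 6.1.** *For every such class and all $n\ge1$, $R>0$ and $\sigma\ge0$,*

$$\frac{H_n(R,\sigma)}{64}\le M_n(R,\sigma)\lesssim\frac{\sigma R}{\sqrt n}+H_n(R,\sigma).$$

*If $\mathcal F$ contains $t\mapsto\sigma t^2/(2R\sqrt n)$, then*

$$M_n(R,\sigma)\asymp\frac{\sigma R}{\sqrt n}+H_n(R,\sigma).$$

For the convex $\phi$-smooth functions, the extra condition holds whenever $\phi(0,0)\ge\sigma/(R\sqrt n)$. In particular, it always holds under interpolation.

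**Corollary 6.2.** *Let $L_0,L_1>0$ and $L_0\ge\sigma/(R\sqrt n)$.*

*(i) For $(L_0,L_1)$-smooth losses,*

$$M_n\asymp\frac{\sigma\,(e^{L_1R}-1)}{L_1\sqrt n}+\frac{L_0\,(e^{L_1R}-1-L_1R)}{L_1^2\,n}.$$

*(ii) For $\alpha$-symmetric losses with $0<\alpha<1$, up to constants depending only on $\alpha$,*

$$M_n\asymp\frac{\sigma R}{\sqrt n}+\frac{L_0R^2+R\,(L_1R)^{1/(1-\alpha)}}n.$$

*(iii) For $\phi(r,s)=L_0+L_1s^\beta$ with $0<\beta\le2$,*

$$M_n\asymp\frac{\sigma R}{\sqrt n}+\frac{L_0R^2}n+\frac{L_1\sigma^\beta R^2}{n^{1-\beta/2}}.$$

*If $\beta>2$ and $\sigma>0$, then $M_n=\infty$.*

In case (i) with interpolation, Theorem 5.3 of Tovmasyan et al. (2025) gives $L_0R^2e^{L_1R}/(2n)$ as $\gamma\to\infty$. For $L_1R\ge1$, the true rate is smaller by a factor of order $(L_1R)^2$. The exponential itself is necessary, unlike in the deterministic case, and with noise it multiplies the leading term. Case (iii) produces every polynomial rate slower than $n^{-1/2}$.

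**Corollary 6.3.** *For $\phi$-smooth losses and $\sigma>0$, we have $M_n(R,\sigma)\to0$ if and only if $\omega(R,s)=o(s^2)$ as $s\to\infty$. Moreover,*

$$\tfrac12r^2\phi(0,s)\le\omega(r,s)\le\tfrac12r^2\phi(r,s).\tag{3}$$

So every $\phi$ is learnable under interpolation, but an arbitrarily small variance can destroy learnability. Finally, guarantees in expectation require the doubled radius.

**Proposition 6.4.** *Let $\sigma>0$ and $\phi(r,s)=e^r(e+s)^{e^r}\ln(e+s)$. Then $M_n(\rho,\sigma)\to0$ for every $\rho<\ln2$. If $2R>\ln2$, however, the minimax expected error over $\mathcal A(R,\sigma)$ is bounded away from zero uniformly in $n$.*

Given $\kappa<2$, choose $R$ with $\kappa R<\ln2<2R$. The proposition shows that no learner satisfies Theorem 5.4(c) with $\kappa R$ in place of $2R$, even if it knows $\phi$.

## 7 Conclusion

Knowing the smoothness class of convex losses gives no more than a constant-factor advantage over SPPM, beyond the classical noise term. To find the rate for a new class, it is enough to compute its modulus $\omega$.

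The result concerns dimension-free sample complexity, and our hard instances use up to $d+2n$ variables. With noise, the stepsize requires $R$ and $\sigma$. Projecting onto $X_{\rm safe}$ is a convex problem, but it may be expensive. We have not optimized the constants. An analogous theorem for strongly convex $f$ would need a different construction, since rearrangement does not preserve strong convexity.

## References

- H. Asi, J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- D. Bertsekas. Incremental proximal methods for large scale convex optimization. *Math. Program.*, 2011.
- N. Campolongo, F. Orabona. Temporal variability in implicit online learning. *NeurIPS*, 2020.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.
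- D. Dvinskikh, A. Gasnikov, A. Lobanov, I. Latypov. Localize, restart, accelerate: stochastic optimization under generalized smoothness. arXiv:2609.06555, 2026.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.*, 1989.
- O. Gaash, K. Levy, Y. Carmon. Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. Preprint, 2025.
- E. Gorbunov et al. Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. arXiv:2409.14989, 2024.
- L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.
- K. Levy, A. Yurtsever, V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018.
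- H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.
- Yu. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.
- Yu. Nesterov. Universal complexity bounds for universal gradient methods in nonlinear optimization. Preprint, 2025.
- A. Orlitsky, A. Suresh. Competitive distribution estimation: why is Good–Turing good. *NeurIPS*, 2015.
- A. Patrascu. New nonasymptotic convergence rates of stochastic proximal point algorithm for convex optimization problems. arXiv:1901.08663, 2019.
- A. Patrascu, I. Necoara. Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization. *JMLR*, 2018.
- A. Rodomanov, X. Jiang, S. Stich. Universality of AdaGrad stepsizes for stochastic optimization: inexact oracle, acceleration and variance reduction. arXiv:2406.06398, 2024.
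- F. Schaipp, R. Gower, A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. arXiv:2602.09842, 2026.
- M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- Z. Tovmasyan, G. Malinovsky, L. Condat, P. Richtárik. Revisiting stochastic proximal point methods: generalized smoothness and similarity. arXiv:2502.03401, 2025.
- B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720, 2021.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

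# Appendix

## A Fundamental Lemmas

The Moreau envelope of $f_\xi$ is convex and has gradient $g_\xi$. Substituting its minimizer into the definition of $h_\xi$ gives

$$h_\xi(x)=D_\xi(y_\xi(x),x_*)+\frac\gamma2\|g_\xi(x)-a_\xi\|^2,\qquad\nabla h_\xi=g_\xi-a_\xi,\qquad\|\nabla h_\xi\|^2\le\frac{2h_\xi}\gamma.\tag{4}$$

Substituting $y=x$ and $y=x_*$ instead gives

$$h_\xi(x)\le D_\xi(x,x_*)+\frac\gamma2\|a_\xi\|^2,\tag{5}$$

$$h_\xi(x)\le\frac{\|x-x_*-\gamma a_\xi\|^2}{2\gamma}\le\frac{\|x-x_*\|^2}\gamma+\gamma\|a_\xi\|^2.\tag{6}$$

Consequently, $h$ is finite, nonnegative, convex and differentiable, with $\nabla h=\mathbb E\nabla h_\xi$ and $h(x_*)\le\tau\varepsilon/2$.

Now consider one iteration. Drop the indices, and write $F=f_{\xi_k}$, $g=(x-y)/\gamma$ and $x^+=x-\gamma\nabla F(v)$. Since $x^+-v=-\gamma\nabla\Psi(v)$, every $w$ satisfies

$$\begin{aligned}\|x^+-w\|^2-\|x-w\|^2&=\gamma^2\|\nabla\Psi(v)\|^2-\|x-v\|^2-2\gamma\langle\nabla F(v),v-w\rangle\\&\le\tfrac12\gamma^2\|g\|^2-2\gamma\big(\Psi(v)-F(w)\big).\end{aligned}$$

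Using $\Psi(v)\ge\Psi(y)$, we recover the inequality of Tovmasyan et al. (2025):

$$\|x^+-w\|^2-\|x-w\|^2\le-2\gamma\big(F(y)-F(w)\big)-\tfrac12\gamma^2\|g\|^2.\tag{7}$$

Also, $\nabla\Psi(v)=(\nabla F(v)-g)+(v-y)/\gamma$. The two summands have nonnegative inner product, because $g=\nabla F(y)$. Hence

$$\|\nabla F(v)\|\le\|g\|+\|\nabla\Psi(v)\|\le2\|g\|.\tag{8}$$

By (4), (6), (8) and induction, all iterates are square integrable.

### A.1 Proof of Lemma 4.3

Write $z=z_\xi$, $r=\|x-z\|$, $D=D_\xi(x,z)$ and $m=2n$.

**Step 1: discarding losses.** For each integer $i\ge1$, the random variable $\sup_{\|v\|\le i}|f_\xi(z+v)|$ is finite. Hence there are events $G$, of probability arbitrarily close to one, on which each of these variables is bounded by a constant depending on $i$. By Fatou's lemma, it suffices to bound $\mathbb E[D\mathbf 1_G]$ for such an event. This quantity is finite, and we may assume that it is positive.

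Let $\chi$ be $\mathbf 1_G$ times an independent Bernoulli variable of mean $1/(2K)$. Then

$$\mathbb E[\chi r^2]\le\frac{\rho^2}m,\qquad\mathbb E\big[\chi\|\nabla f_\xi(z)\|^2\big]\le\sigma^2,\qquad\mathbb E[\chi D]=\frac{\mathbb E[D\mathbf 1_G]}{2K}.$$

**Step 2: forming cells.** Sort the probability space by decreasing $\chi r$, breaking ties with an independent uniform variable. Cut it into events $E_1,\dots,E_m$ of probability $1/m$ each. Let $\rho_j$ be the essential supremum of $\chi r$ on $E_j$, and let $w_j=\mathbb E[\chi D\mathbf 1_{E_j}]$. Since $\chi r\ge\rho_{j+1}$ almost surely on $E_j$,

$$\rho_1^2\le\rho^2,\qquad\sum_{j\ge2}\rho_j^2\le m\,\mathbb E[\chi r^2]\le\rho^2.$$

One of the sets $J=\{1\}$ and $J=\{2,\dots,m\}$ therefore satisfies

$$\sum_{j\in J}\rho_j^2\le\rho^2,\qquad W:=\sum_{j\in J}w_j\ge\frac{\mathbb E[D\mathbf 1_G]}{4K}.$$

Remove from $J$ the indices with $\rho_j=0$. This does not change $W$.

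**Step 3: the hard instances.** Let $\zeta,\zeta'$ be further independent uniform signs. For $b\in\{\pm1\}^J$, we define a random loss $F^b$ on $\mathbb R^J\times\mathbb R^d$. On $E_j\cap\{\chi=1\}$ with $j\in J$, set

$$v=\frac{x-z}{\rho_j},\qquad B=(I_d-vv^\top)^{1/2},\qquad F^b(t,u)=f_\xi\big(z+\zeta(\rho_j-b_jt_j)v+\zeta'Bu\big).$$

Here $\|v\|\le1$, so $B$ is well defined. Otherwise set $F^b=0$.

The linear map $U(t,u)=-\zeta b_jt_jv+\zeta'Bu$ satisfies $UU^\top=vv^\top+B^2=I_d$. Thus the law of $F^b$ is a rearrangement of $\mathcal D$. It satisfies Assumption 2.1 by Step 1.

Consider the point $x^b=((b_j\rho_j)_{j\in J},0)$, whose norm is at most $\rho$. At this point the argument of $f_\xi$ equals $z$, so the gradient of a retained loss is $U^\top\nabla f_\xi(z)$. The signs $\zeta,\zeta'$ make its mean zero, and its second moment is at most $\sigma^2$. Hence $x^b$ is a minimizer and the instance belongs to $\mathcal A(\rho,\sigma)$.

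The error of $(t,u)$ is its expected Bregman divergence from $x^b$. By Jensen's inequality in $\zeta'$, it is at least

$$\sum_{j\in J}\psi_j(\rho_j-b_jt_j),\qquad\text{where}\quad\psi_j(q):=\mathbb E\big[\chi D_\xi(z+\zeta qv,z)\mathbf 1_{E_j}\big].$$

Each $\psi_j$ is nonnegative, even and convex, so it is nondecreasing on $[0,\infty)$. The event $\zeta=1$ shows that $\psi_j(\rho_j)\ge w_j/2$. The error is therefore at least

$$\frac12\sum_{j\in J}w_j\mathbf 1\{b_jt_j\le0\}.\tag{9}$$

**Step 4: unseen signs.** Draw $b$ uniformly, and let $(\hat t,\hat u)$ be the output of any learner. The event that none of the $n$ samples falls in $E_j$ is independent of $b$, and has probability $(1-\frac1{2n})^n\ge\frac12$. Conditionally on this event, the output is independent of $b_j$. Thus $\mathbb P(b_j\hat t_j\le0)\ge1/4$.

The variable $Z=\sum_jw_j\mathbf 1\{b_j\hat t_j\le0\}$ lies in $[0,W]$ and has mean at least $W/4$. Hence $\mathbb P(Z\ge W/8)\ge1/7$. By (9), for some fixed $b$ the error is at least $W/16$ with probability at least $1/7>1/10$. It follows that

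$$M_n(\rho,\sigma)\ge\frac W{16}\ge\frac{\mathbb E[D\mathbf 1_G]}{64K}.\qquad\square$$

### A.2 Proof of Lemma 5.1

Fix an iteration, and write $a=a_\xi$, $w=y_\xi(u)$ and $g_u=(u-w)/\gamma$. We have

$$\|x^+-u\|^2-\|x-u\|^2=\|x^+-w\|^2-\|x-w\|^2+2\gamma^2\langle\nabla F(v),g_u\rangle$$

and

$$F(y)-F(w)=D_\xi(y,x_*)-D_\xi(w,x_*)+\langle a,x-u\rangle-\gamma\langle a,g-g_u\rangle.$$

Define

$$\Delta_k:=\frac{\|x_k-u\|^2-\|x_{k+1}-u\|^2}{2\gamma}-\langle a,x_k-u\rangle.$$

The projection cannot increase the distance to $u\in X$. So (7) and (8) give

$$\Delta_k\ge D_\xi(y,x_*)+\frac\gamma4\|g\|^2-\gamma\|g\|\big(\|a\|+2\|g_u\|\big)-\gamma\|a\|\|g_u\|-D_\xi(w,x_*).$$

Put $q=\|g_u-a\|$. By the triangle inequality and Young's inequality,

$$\|g\|\big(\|a\|+2\|g_u\|\big)\le\tfrac18\|g\|^2+26\big(\|a\|^2+q^2\big),\qquad\|a\|\|g_u\|\le\tfrac32\|a\|^2+\tfrac12q^2.$$

By (4),

$$h_\xi(x)\le D_\xi(y,x_*)+\gamma\|g\|^2+\gamma\|a\|^2,\qquad h_\xi(u)=D_\xi(w,x_*)+\tfrac\gamma2q^2.$$

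Combining these bounds yields

$$\Delta_k\ge\tfrac18h_{\xi_k}(x_k)-53\,h_{\xi_k}(u)-28\gamma\|a_{\xi_k}\|^2.$$

Average over $k=0,\dots,N-1$ and take expectations. The inner products in $\Delta_k$ have mean zero, and the distances telescope. By convexity of $h$ and (2),

$$\mathbb E h(\bar x)\le8\Big(\frac{R^2}{2\gamma N}+53\,h(u)+28\gamma\sigma^2\Big)\lesssim\frac\varepsilon\tau+h(u).\qquad\square$$

### A.3 Proof of Lemma 5.2

Write $y=y_\xi(x)$, $g=g_\xi(x)$ and $\kappa=1+\tau h(x)/\varepsilon$. Let $z_\xi$ be whichever of $y$ and $x_*$ is closer to $x$, so that $\|x-z_\xi\|\le\rho$. By (4) and (2),

$$\mathbb E\|g\|^2\le\frac{4h(x)}\gamma+2\sigma^2\le\frac{4\kappa\sigma^2}{\tau^2}.$$

Therefore

$$\mathbb E\|x-z_\xi\|^2\le\gamma^2\,\mathbb E\|g\|^2\le\frac{4\kappa R^2}n,\qquad\mathbb E\|\nabla f_\xi(z_\xi)\|^2\le\mathbb E\|g\|^2+\sigma^2\le\frac{5\kappa\sigma^2}{\tau^2}.$$

Lemma 4.3 applies with $K=5\kappa/\tau^2$.

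The three-point identity reads

$$D_\xi(x,x_*)=D_\xi(x,y)+D_\xi(y,x_*)+\gamma\langle g-a_\xi,g\rangle.$$

Since $\langle g-a_\xi,g\rangle\le\frac32\|g-a_\xi\|^2+\frac12\|a_\xi\|^2$, equation (4) gives

$$D_\xi(x,x_*)\le D_\xi(x,z_\xi)+3h_\xi(x)+\tfrac\gamma2\|a_\xi\|^2$$

when $z_\xi=y$. The same inequality is trivial when $z_\xi=x_*$. Taking expectations,

$$f(x)-f(x_*)\le\frac{320\kappa}{\tau^2}M_n(\rho,\sigma)+3h(x)+\frac{\tau\varepsilon}2.$$

The last two terms sum to at most $3\kappa\varepsilon/\tau$. $\square$

### A.4 Proof of Lemma 5.3

Let $A=3600$, and let $p$ be the projection of $0$ onto $\{h\le A\varepsilon\}$. This set contains $x_*$, so $\|p\|\le R$ and $\|p-x_*\|\le R$. Hats denote averages over the $N\ge n/2$ pilot samples. Each of the following events has probability at least $0.99$.

1. $\|\hat a\|\le15\varepsilon/R$. Indeed, $\mathbb E\|\hat a\|^2\le2\varepsilon^2/R^2$.

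2. The average of $\gamma\|a_\xi\|^2$ is at most $100\varepsilon$. This is Markov's inequality.

3. $\hat h(p)\ge h(p)-(1+15\sqrt A)\varepsilon$. Indeed, let $T_\xi=\min\{h_\xi(p),n\varepsilon\}$. Since $R^2/\gamma=n\varepsilon$, inequality (6) gives $\mathbb E T_\xi\ge h(p)-\varepsilon$. Moreover, $\operatorname{Var}\hat T\le n\varepsilon h(p)/N\le2A\varepsilon^2$, so Chebyshev's inequality applies.

4. $\|\nabla\hat h(p)-\nabla h(p)\|\le20\sqrt A\,\varepsilon/R$. Indeed, by (4), the mean square of this difference is at most $2h(p)/(\gamma N)\le4A\varepsilon^2/R^2$.

Assume that all four events hold. For $\|v\|\le R$, convexity and the first event give $\hat f(v)\ge\hat f(x_*)-30\varepsilon$. Hence $x_*\in S$, and every safe point lies within distance $\|x_*\|\le R$ of $x_*$.

It remains to show that $p$ is safe. This is clear if $p=0$. Otherwise, since $h(x_*)<A\varepsilon$, the optimality conditions of the projection give $h(p)=A\varepsilon$ and $\nabla h(p)=-\lambda p$ for some $\lambda>0$.

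Let $u\in S$. By (5) and the first two events,

$$\hat h(u)\le\hat f(u)-\hat f(x_*)-\langle\hat a,u-x_*\rangle+50\varepsilon\le110\varepsilon.$$

By convexity, the last two events, and $\|u-p\|\le2R$,

$$\hat h(u)\ge\hat h(p)+\langle\nabla\hat h(p),u-p\rangle\ge(A-1-55\sqrt A)\varepsilon-\lambda\langle p,u-p\rangle.$$

Since $A-1-55\sqrt A=299>110$, we obtain $\langle p,u-p\rangle\ge0$. Therefore

$$\|u-p\|^2=\|u\|^2-\|p\|^2-2\langle p,u-p\rangle\le\|u\|^2.\qquad\square$$

## B Proof of Theorem 5.4

**(a)** Condition on a pilot sample for which the conclusion of Lemma 5.3 holds. Then $\bar x\in X_{\rm safe}$, so $\|\bar x-x_*\|\le R$. Lemma 5.1 with $u=p$ and Markov's inequality give $h(\bar x)\lesssim\varepsilon$ with conditional probability at least $0.95$. Apply Lemma 5.2 with $\rho=R$. The total failure probability is at most $0.09$.

**(b)** Use (7) with $w=x_*$, together with

$$F(y)-F(x_*)\ge\langle a,x-x_*\rangle-\gamma\langle a,g\rangle,\qquad2\langle a,g\rangle-\tfrac12\|g\|^2\le2\|a\|^2.$$

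This gives

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*-\gamma a_{\xi_k}\|^2+\gamma^2\|a_{\xi_k}\|^2.$$

In any dimension, $\psi(v)=(\|v\|-R)_+^2$ is convex, has a $2$-Lipschitz gradient, and is nondecreasing in $\|v\|$. Apply its quadratic upper bound in $\mathbb R^{d+1}$ at the point $(x_k-x_*,0)$, with increment $\gamma(-a_{\xi_k},\|a_{\xi_k}\|)$. The gradient at that point has zero last coordinate, so the linear term has mean zero. Hence

$$\mathbb E\psi(x_{k+1}-x_*)\le\mathbb E\psi(x_k-x_*)+2\gamma^2\sigma^2.$$

Since $\psi(x_0-x_*)=0$, convexity gives $\mathbb E\psi(\bar x-x_*)\le2n\gamma^2\sigma^2=2\tau^2R^2$. Thus

$$\mathbb P\big(\|\bar x-x_*\|>(1+\theta)R\big)\le\frac{2\tau^2}{\theta^2}=\frac2{49}.$$

Lemma 5.1 with $u=x_*$ gives $\tau h(\bar x)\lesssim\varepsilon$ with probability at least $0.95$. Apply Lemma 5.2 with $\rho=(1+\theta)R$.

**(c)** Here $\|\bar x-x_*\|\le2R$ always holds. The bound in Lemma 5.2 is affine in $h(\bar x)$. Take expectations and use Lemma 5.1 with $u=x_*$.

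**(d)** Let $C_\xi=\operatorname{argmin}f_\xi$, which contains $x_*$, and let $V(x)=\mathbb E\operatorname{dist}^2(x,C_\xi)$. Projection gives

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\operatorname{dist}^2(x_k,C_{\xi_k}).$$

By telescoping and convexity, $\|\bar x-x_*\|\le R$ and $\mathbb E V(\bar x)\le2R^2/n$.

For each value of $\bar x$, apply Lemma 4.3 with $z_\xi=\Pi_{C_\xi}(\bar x)$, $\rho=R$ and $K=1+nV(\bar x)/R^2$. Since $D_\xi(\bar x,z_\xi)=f_\xi(\bar x)-f_\xi(x_*)$, the error is at most $64K\,M_n(R,0)$. Finally, $\mathbb E K\le3$. $\square$

## C Proofs of the Results of Section 6

### C.1 Proof of Theorem 6.1

Take $F,x,z$ as in the definition of $\omega(r,s)$. Apply Lemma 4.3 to the point mass at $F$, with $\rho=R$ and $K=\max\{1,nr^2/R^2,s^2/\sigma^2\}$. Taking suprema gives $H_n\le64M_n$.

Conversely, under the hypotheses of Lemma 4.3, the definition of $H_n$ gives

$$\mathbb E D_\xi(x,z_\xi)\le H_n(\rho,\sigma)\,\mathbb E\Big[1+\frac{n\|x-z_\xi\|^2}{\rho^2}+\frac{\|\nabla f_\xi(z_\xi)\|^2}{\sigma^2}\Big]\le3K\,H_n(\rho,\sigma),$$

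where the last summand is omitted if $\sigma=0$. The quantity $M_n$ enters the proof of Theorem 5.4 only through Lemma 4.3. That theorem therefore also holds with $H_n$ in place of $M_n$. The upper bound follows from part (a) if $\sigma>0$, and from part (d) and Markov's inequality if $\sigma=0$.

For the last claim, we may assume $\sigma>0$ and use the classical two-point argument. Let $\lambda=\sigma/(R\sqrt n)$ and $f_\xi(t)=\frac\lambda2(t-\xi)^2$, with $\xi\sim\mathcal N(\pm R,\sigma^2/\lambda^2)$. Both instances belong to $\mathcal A(R,\sigma)$. The sample mean is sufficient and has law $\mathcal N(\pm R,R^2)$. On one of the two instances, any learner therefore misses the sign of the minimizer with probability greater than $0.15$. Its error is then at least $\lambda R^2/2=\varepsilon/2$. Thus $M_n\ge\varepsilon/2$. $\square$

### C.2 Proof of Corollaries 6.2 and 6.3

The upper bound in (3) follows by integrating Assumption 2.3 along a segment. For the lower bound, use $F(t_1,t_2)=st_1+\frac12\phi(0,s)t_2^2$, with $z=0$ and $x=(0,r)$. This function is $\phi$-smooth, because its gradient is $\phi(0,s)$-Lipschitz and has norm at least $s$ everywhere.

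Let $K$ be the denominator in the definition of $H_n$. From $r\le R$, $r^2\le KR^2/n$ and $s^2\le K\sigma^2$, we obtain

$$\frac{s^\beta r^2}K\le\frac{\sigma^\beta R^2}{n^{1-\beta/2}}\qquad(0\le\beta\le2),\tag{10}$$

with equality at $r=R$, $s=\sigma\sqrt n$. By Theorem 6.1, it suffices to evaluate $\varepsilon+H_n$ in each case. For a unit vector $v$, write $G(t)=\|\nabla F(z+tv)-\nabla F(z)\|$, so that $D_F(z+rv,z)\le\int_0^rG(t)\,dt$.

**Corollary 6.2(i).** The function $G$ is locally Lipschitz and satisfies $G'\le L_0+L_1(s+G)$ almost everywhere. Grönwall's inequality gives

$$\omega(r,s)\le(L_0+L_1s)\Phi(r),\qquad\Phi(r):=\frac{e^{L_1r}-1-L_1r}{L_1^2}.$$

Equality is attained by $F(t)=L_0\Phi(|t|)$, which satisfies $F''=L_0+L_1|F'|$. Since $\Phi(r)/r^2$ is increasing, (10) with $\beta=0$ and $\beta=1$ gives

$$H_n=\Big(\frac{L_0}n+\frac{L_1\sigma}{\sqrt n}\Big)\Phi(R).$$

Adding $\varepsilon$ yields the stated formula.

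**Corollary 6.2(ii).** The maximum $\bar G$ of $G$ on $[0,r]$ satisfies $\bar G\le r(L_0+L_1s^\alpha+L_1\bar G^\alpha)$. Young's inequality gives

$$\omega(r,s)\le\frac{r^2(L_0+L_1s^\alpha)}{1-\alpha}+r(L_1r)^{1/(1-\alpha)}.$$

Put $T=R(L_1R)^{1/(1-\alpha)}/n$. By (10),

$$H_n\le\frac{L_0R^2/n+\varepsilon^\alpha T^{1-\alpha}}{1-\alpha}+T,$$

and $\varepsilon^\alpha T^{1-\alpha}\le\varepsilon+T$. For the matching lower bounds, take $r=R$ and $s=0$. Use $F(t)=L_0t^2/2$, and then the even function with $F'(t)=((1-\alpha)L_1t)^{1/(1-\alpha)}$ for $t\ge0$. The latter satisfies $F''=L_1|F'|^\alpha$.

**Corollary 6.2(iii).** By (3), $\omega(r,s)=\frac12r^2(L_0+L_1s^\beta)$. For $\beta\le2$, apply (10). For $\beta>2$ and $\sigma>0$, take $r=R$ and let $s\to\infty$.

**Corollary 6.3.** By Theorem 6.1, $M_n\to0$ if and only if $H_n\to0$. For every $s_0>0$, the definition of $H_n$ and (3) give

$$\sup_{s\ge\sigma\sqrt n}\frac{\sigma^2\omega(R,s)}{s^2}\le H_n(R,\sigma)\le\frac{\phi(R,s_0)R^2}{2n}+\sup_{s\ge s_0}\frac{\sigma^2\omega(R,s)}{s^2}.$$

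Let $n\to\infty$ and then $s_0\to\infty$. $\square$

### C.3 Proof of Proposition 6.4

For $\rho<\ln2$ we have $\phi(\rho,s)=o(s^2)$, so the first claim follows from Corollary 6.3.

Let $F$ be an even function with $F'(t)=\exp(e^t)-e$ for $t\ge0$. Then $F''(t)=e^{|t|}\exp(e^{|t|})$ and $e+|F'(t)|=\exp(e^{|t|})$. Hence $F''(t')\le\phi(|t'-t|,|F'(t)|)$, and $F$ is convex and $\phi$-smooth.

Choose $\eta>0$ such that $\beta:=e^{2R-2\eta}>2$. The loss $Q(x)=\frac12(x-R)^2$ is $\phi$-smooth, and its point mass belongs to $\mathcal A(R,\sigma)$. Fix a learner, and let $\pi$ be the probability that it outputs a point above $R-\eta$ when given $n$ copies of $Q$. If $\pi=0$, its error on this instance is at least $\eta^2/2$.

Suppose that $\pi>0$. For large $t$, put

$$s=F'(t),\qquad p=\min\Big\{\frac14,\frac{\sigma^2}{16R^2}\Big\},\qquad q=\frac{\sigma^2}{4s^2}.$$

Draw each of the losses $Q$ and $x\mapsto2Rx$ with probability $p$. Draw each of the two losses $x\mapsto F(t\pm(x+R))$ with probability $q$. Otherwise draw the zero loss.

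At $x_*=-R$, the gradient has mean zero and second moment $8pR^2+2qs^2\le\sigma^2$. This instance therefore belongs to $\mathcal A(R,\sigma)$. With probability at least $p^n\pi$, the learner outputs a point above $R-\eta$. The error of any such point is at least

$$q\,D_F(t+2R-\eta,t)\ge q\eta\big(F'(t+2R-2\eta)-s\big)=\frac{\sigma^2\eta}{4s^2}\big((e+s)^\beta-e-s\big).$$

This tends to infinity with $t$, while $p^n\pi$ does not depend on $t$. In both cases, the worst-case expected error is at least $\eta^2/2$. $\square$
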